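\documentclass[11pt]{amsart}

\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ca}{\mathsf a}
\newcommand{\cb}{\mathsf b}
\newcommand{\cc}{\mathsf c}
\newcommand{\ce}{\mathsf e}
\newcommand{\MC}{\mathcal C}
\newcommand{\bn}{\mathbf n}
\newcommand{\tail}{\overline\Phi}

\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Condorcet Efficiency with Many Candidates]{A Threshold for Condorcet Efficiency\\ with Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91B12, 91B14, 52B11, 60F10}

\keywords{Social choice, Impartial Anonymous Culture, Condorcet efficiency, Borda rule, scoring rules, instant runoff}

\begin{document}

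\begin{abstract}
The Condorcet efficiency of a voting rule is the probability that it elects the Condorcet winner, given that one exists. Volume computations under the Impartial Anonymous Culture assumption, available for up to five candidates, have led to the conjecture that the efficiencies of the classical rules decrease with the number $m$ of candidates. We show that, under this assumption and under Impartial Culture, the efficiency of the Borda rule tends to~$1$ as $m\to\infty$, uniformly in the number of voters. This disproves the conjecture. For large electorates we find a sharp threshold among all scoring rules: the efficiency tends to $1$ or to $0$ according as the correlation of the scoring vector with Borda's has a limit above or below $1/\sqrt2$. For scoring vectors of fixed shape we also find the threshold when the number of voters is of order $\log m$ or larger. Finally, for large electorates, plurality voting, Plurality Runoff, instant runoff and Coombs' rule all have efficiency at most $m^{-1+o(1)}$.
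\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A standard way to compare voting rules is to ask how often they elect the Condorcet winner when there is one. This conditional probability is called the \emph{Condorcet efficiency}. It is mostly studied under the Impartial Culture (IC) or the Impartial Anonymous Culture (IAC) assumption (see \cite{gl-2011}). Under IAC, its limit for many voters and $m$ candidates is a quotient of volumes in dimension $m!-1$ (see \cite{lls-2008} and \cite{wp-2007}). For three candidates, Cervone, Gehrlein and Zwicker \cite{cgz-2005} found the best scoring rule in this way. Sch\"urmann \cite{schuermann} treated plurality voting with four candidates by grouping variables that play the same role. He suggested that the symmetries which survive this grouping might give access to more candidates. Further values for four and five candidates were computed in \cite{bis} and \cite{bi}. For six candidates, Dumitru and Ichim \cite{di-2026} recently obtained the probability of Condorcet's paradox.

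The computed efficiencies all point in one direction. For the Borda rule they are $0.9111$, $0.8706$ and $0.8544$ with three, four and five candidates. Bruns and Ichim \cite[Conjecture~2]{bi} conjectured that this sequence, along with several related ones, decreases for all $m$. A good deal is known under IC about the \emph{existence} of a Condorcet winner among many candidates (see \cite{may-1971}, \cite{sauermann}, \cite{pittel} and \cite{ks-2026}). To the best of our knowledge, it has not been determined which rules find such a winner when $m$ is large.

Our aim is to answer this question for scoring rules and for the common runoff rules. With many candidates a Condorcet winner is rare. We show that the Borda rule nevertheless almost never misses one: under both IAC and IC its efficiency with $m$ candidates and $n$ voters satisfies
$$
\lim_{m\to\infty}\ \inf_{n\geq1}\ \Eff_{m,n}(\text{Borda})\;=\;1
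$$
(Theorem~\ref{thm:borda}). In particular the conjecture of Bruns and Ichim is false. For large electorates this is one end of a sharp transition. If $\rho$ is the correlation of a scoring vector with the Borda vector, then its efficiency is
$$
\Phi\left((2\rho-\sqrt2)\sqrt{\frac{\log m}{1-\rho^2}}\,\right)+o(1),
$$
where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:threshold}). Theorem~\ref{thm:phase} shows, for scoring vectors of fixed shape, how the threshold $\rho=1/\sqrt2$ changes when $n$ is only of order $\log m$. Runoff rounds do not rescue plurality voting. For large electorates, even instant runoff beats drawing lots by at most a power of $\log m$ (Theorem~\ref{thm:irv}).

Section~\ref{sec:rules} fixes notation and describes the voting rules. In Section~\ref{sec:likelihood} we replace lattice point counts and volumes by Gaussian integrals. In Section~\ref{sec:reduce} we use the symmetry among the opponents of a Condorcet winner to treat large electorates. This includes the three examples of \cite{schuermann}. Section~\ref{sec:anyn} deals with an arbitrary number of voters, where a Gaussian approximation is no longer available.

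\section{Linear systems describing voting rules}
\label{sec:rules}

\subsection*{Notation}

There are $m\geq3$ candidates $\ca,\cb,\cc,\ldots$ and $n$ voters, each with one of the $d=m!$ strict preference orders $\pi$. A \emph{voting situation} $\bn=(n_\pi)\in\Z^d_{\geq0}$ lists how many voters have each order. Under IAC all voting situations with $n$ voters are equally likely. Under IC the voters choose their orders independently and uniformly. We write $n=\infty$ for limiting probabilities as $n\to\infty$ with $m$ fixed.

By a \emph{large electorate} we mean $n=\infty$ under IC, or $d^{1/3}\leq n\leq\infty$ under IAC. Statements about large electorates hold uniformly in these~$n$.

We put $\ell=\log m$. All asymptotic notation refers to $m\to\infty$, and $m$ is assumed to be large where necessary. A quantity is \emph{negligible} if it is $O(m^{-A})$ for every $A$. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\varphi$ for the standard normal density and $\tail=1-\Phi$.

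\subsection*{Condorcet efficiency}

A function $\lambda$ on preference orders gives a linear form $\lambda(\bn)=\sum_\pi\lambda(\pi)n_\pi$. Let $\chi_{\cb\cc}$ be $1$ on orders that prefer $\cb$ to $\cc$, and $-1$ on the others. The event that $\ca$ is the Condorcet winner is
$$
\MC=\{\chi_{\ca\cb}(\bn)>0\ \text{ for all }\cb\neq\ca\}.
$$
Our rules break ties by lot and so treat all candidates alike. The Condorcet efficiency of such a rule is
$$
\Eff_{m,n}=\Prob(\ca\text{ is elected}\mid\MC).
$$
Choosing the winner by lot has efficiency $1/m$.

\subsection*{Scoring rules}

A \emph{scoring vector} is a non-constant vector $s$ with $s_1\geq\dots\geq s_m$. Every voter gives $s_r$ points to the candidate of rank $r$, and the highest total wins. The Borda rule uses $s_r=m-r$, and plurality voting uses $(1,0,\ldots,0)$. Let $\rho(s)\in(0,1]$ be the correlation coefficient of $s_r$ and $m-r$ for a uniformly random rank $r$. If each voter gives one point to each of the first $k$ candidates, then
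\begin{equation}\label{eq:approval}
\rho(s)^2=\frac{3k(m-k)}{m^2-1}.
\end{equation}

\subsection*{Runoff rules}

In the \emph{runoff version} of a scoring rule, the two candidates with the highest totals meet in a pairwise comparison. In \emph{instant runoff}, candidates are eliminated one at a time. Each round removes the candidate with the fewest first places among those who remain. \emph{Coombs' rule} instead removes the one with the most last places. In both rules the last remaining candidate wins.

\section{Likelihood of voting situations with many candidates}
\label{sec:likelihood}

That IAC should resemble IC when $m$ is large was observed by Berg and Bjurulf \cite{bb-1983}. Since we condition on a rare event, we need an error bound. A crude one, obtained by standard methods, is enough.

\subsection*{An urn model}

IAC is generated by a P\'olya urn (see \cite{berg-1985}). With probability $i/(d+i)$, voter $i+1$ copies the order of a uniformly chosen earlier voter. Otherwise this voter draws a uniform order. The voters are exchangeable, and the voting situation $\bn(i)$ of the first $i$ voters is uniformly distributed. As long as nobody copies, we see IC. Hence
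\begin{equation}\label{eq:coupling}
|\Prob_{\mathrm{IAC}}(\,\cdot\,)-\Prob_{\mathrm{IC}}(\,\cdot\,)|\leq n^2/d\leq d^{-1/3}
\qquad\text{if }n\leq d^{1/3}.
\end{equation}

\subsection*{Large electorates via Gaussian integration}

Let $G$ be the centered Gaussian process, indexed linearly by functions on preference orders, with covariance $\langle\lambda,\lambda'\rangle=d^{-1}\sum_\pi\lambda(\pi)\lambda'(\pi)$. Call $\lambda$ \emph{normalized} if it has mean $0$ and $\langle\lambda,\lambda\rangle=1$.

\begin{lemma}\label{lem:transfer}
Let $\lambda_1,\ldots,\lambda_H$ be normalized, with all $|\lambda_i(\pi)|\leq K$. For a large electorate, the total variation distance between $(\sgn\lambda_i(\bn))_i$ and $(\sgn G(\lambda_i))_i$ is at most $CH^3K^3d^{-1/24}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Under IC with $n=\infty$ the distance is zero by the central limit theorem. So assume IAC. We first find a number $v>0$ and independent variables $\xi_\pi$ with mean $0$, variance $1$ and $\E|\xi_\pi|^3\leq Cd^{1/3}$, such that
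\begin{equation}\label{eq:indep}
\E\big(\lambda_i(\bn)/\sqrt v-Y_i\big)^2\leq2d^{-1/6},
\qquad Y_i=d^{-1/2}\sum_\pi\lambda_i(\pi)\xi_\pi .
\end{equation}
For $n=\infty$ the relative frequencies are uniform on a simplex. As only signs matter, we may take the $n_\pi$ to be independent standard exponential variables, with $\xi_\pi=n_\pi-1$ and $v=d$.

For finite $n$, stop the urn at an independent time $\nu$, distributed as the sum of $d$ independent geometric variables on $\Z_{\geq 0}$ with mean $n/d$. Given their sum, such variables form a uniform voting situation. So the coordinates of $\bn(\nu)$ are independent and geometric. Let the $\xi_\pi$ be their standardizations. Then $\E|\xi_\pi|^3\leq(\E\xi_\pi^4)^{1/2}\leq(9+d/n)^{1/2}\leq Cd^{1/3}$. The time $\nu$ has mean $n$ and variance $v=n(n+d)/d\geq d^{1/3}$, and $Y_i=\lambda_i(\bn(\nu))/\sqrt v$. The values of $\lambda_i$ at two different voters have covariance $1/(d+1)$. Thus the sum over $u$ voters has second moment at most $u+u^2/d$. Taking $u=|\nu-n|$ bounds the left side of \eqref{eq:indep} by $(\sqrt v+v/d)/v\leq2d^{-1/6}$.

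Put $\eta=d^{-1/24}$. Let $\Theta\colon\R^H\to\R$ have third partial derivatives bounded by $C\eta^{-3}$. Following Lindeberg, replace the $\xi_\pi$ one at a time by standard normal variables. Taylor's formula gives
\begin{equation}\label{eq:lindeberg}
\big|\E\Theta(Y)-\E\Theta\big((G(\lambda_i))_i\big)\big|
\leq Cd\left(\frac{HK}{\eta\sqrt d}\right)^3d^{1/3}=CH^3K^3\eta .
\end{equation}
For a bump function of one variable this shows $\Prob(|Y_i|\leq\eta)\leq CK^3\eta$. By \eqref{eq:indep} and Chebyshev's inequality, outside an event of probability $CHK^3\eta$ we therefore have $|Y_i|>\eta$ and $\sgn Y_i=\sgn\lambda_i(\bn)$ for all $i$.

Fix a smooth $\theta_+\colon\R\to[0,1]$ that is $0$ below $-1$ and $1$ above $1$, and let $\theta_-=1-\theta_+$. For $\Omega\subseteq\{+,-\}^H$, apply \eqref{eq:lindeberg} to $\Theta(y)=\sum_{\omega\in\Omega}\prod_i\theta_{\omega_i}(y_i/\eta)$. Its third partial derivatives are at most $C\eta^{-3}$, because $\theta_++\theta_-=1$ in each undifferentiated variable. Whenever all $|y_i|>\eta$, it is the indicator of $\sgn y\in\Omega$. The claim follows.
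\end{proof}

Up to ties, each event considered in Section~\ref{sec:reduce} is determined by the signs of at most $m^22^m$ normalized forms, with $K\leq2\sqrt m$. These forms are pairwise margins, differences of scores, and differences of first or last place counts within subsets of candidates. The error in Lemma~\ref{lem:transfer} is then negligible, and so is the probability of a tie. We will see that $\Prob(\MC)\geq m^{-3}$, so the error remains negligible after conditioning on $\MC$. For large electorates we may thus compute with $G$.

\section{Reducing the dimension by exploiting the symmetry of the opponents}
\label{sec:reduce}

In this section the electorate is large. The linear system describing $\MC$ is invariant under permutations of the $m-1$ opponents of $\ca$. This is the symmetry left unused in \cite{schuermann}. In the Gaussian model it takes a strong form, as the opponents become independent once a single variable is fixed. The covariance structure behind this is classical for IC (see \cite{nw-1968}, \cite{gf-1978} and \cite{ht}).

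\subsection*{Coordinates for margins and scores}

Generate a uniform order from independent uniform \emph{positions} $x_\cc\in(0,1)$, where smaller is better. Extend $G$ to $L^2((0,1)^m)$, with the inner product as covariance. Put
$$
e_\cc=\sqrt3\,(1-2x_\cc),\qquad \zeta_{\cb\cc}=\sqrt3\,\chi_{\cb\cc}-e_\cb+e_\cc .
$$
The function $\zeta_{\cb\cc}=-\zeta_{\cc\cb}$ has norm $1$, and it has conditional mean $0$ given any one position. So the variables $X_\cc=G(e_\cc)$ and $Z_{\cb\cc}=G(\zeta_{\cb\cc})$, one for each unordered pair, are independent and standard normal. The margin of $\cb$ over $\cc$ is a positive multiple of
$$
M_{\cb\cc}=X_\cb-X_\cc+Z_{\cb\cc}.
$$
Let $s$ be a scoring vector and $\rho=\rho(s)$. We claim that, jointly with the margins and up to a common positive factor, the score differences are distributed as the differences of
\begin{equation}\label{eq:scores}
S_\cc=\rho B_\cc+\sqrt{1-\rho^2}\,W_\cc,
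\qquad
B_\cc=\sqrt{\tfrac m{m+1}}\Big(X_\cc+\frac1m\sum_{\cb\neq\cc}Z_{\cc\cb}\Big).
\end{equation}
Here the $W_\cc$ are further independent standard normal variables.

To see this, rescale $s$ and the Borda vector $\beta$ to mean $0$ and mean square~$1$. Write $s=\rho\beta+\sqrt{1-\rho^2}\,s'$, with $s'$ scaled likewise and orthogonal to $\beta$. The $\beta$-score of $\cc$ is $\sqrt{3/(m^2-1)}\sum_\cb\chi_{\cc\cb}$. Applying $\sqrt{(m-1)/m}\;G$ to it gives $B_\cc$ plus a term that is the same for all $\cc$. The $s'$-score $\sigma_\cc$ of $\cc$ is orthogonal to $\chi_{\cc\cb}$, since the mean of $\chi_{\cc\cb}$ given the rank $r$ of $\cc$ is proportional to $\beta_r$. It is orthogonal to the margins not involving $\cc$ by symmetry. Finally $\langle\sigma_\cb,\sigma_\cc\rangle=-1/(m-1)$ for $\cb\neq\cc$. So the differences of the variables $\sqrt{(m-1)/m}\;G(\sigma_\cc)$ are distributed as those of the $W_\cc$. This proves the claim.

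The variance of $B_\cc-X_\cc$ is at most $1/m$. Outside an event of negligible probability, therefore,
\begin{equation}\label{eq:eta}
|B_\cc-X_\cc|\leq\eta:=\ell/\sqrt m\qquad\text{for all }\cc .
\end{equation}

\subsection*{Condorcet's paradox}

We need the distribution of $X_\ca$ given $\MC$. It is best described through $\Gamma=m\tail(X_\ca/\sqrt2)$. Under IC, the asymptotic study of the integral in part (a) goes back to May \cite{may-1971} (see also \cite{pittel}).

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(a)] $\Prob(\MC)\sim2\sqrt{2\pi\ell}/m^2$.
\item[(b)] Given $\MC$, the density of $\Gamma$ converges to $te^{-t}$, and it is at most $Ct(1+|\log t|)e^{-t/2}$. In particular $X_\ca-2\sqrt\ell\to0$ in conditional probability.
\item[(c)] If events $\mathcal A_m$ are independent of $X_\ca$ and $\Prob(\mathcal A_m)\to0$, then $\Prob(\mathcal A_m\mid\MC)\to0$.
\end{enumerate}
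\end{lemma}

\begin{proof}
The event $\MC$ says that the $m-1$ independent standard normal variables $(X_\cb-Z_{\ca\cb})/\sqrt2$ are less than $X_\ca/\sqrt2$. Thus
\begin{equation}\label{eq:givenX}
\Prob(\MC\mid X_\ca)=(1-\Gamma/m)^{m-1}\leq e^{-\Gamma/2}.
\end{equation}
The density of $\Gamma$ at $t\in(0,m)$ is $2\sqrt\pi\,\varphi(z)/m$, where $\tail(z)=t/m$. By the usual normal tail estimates, $\varphi(z)\leq C(t/m)\sqrt{\log(em/t)}$. For $t$ in a compact subset of $(0,\infty)$ they also give $z=\sqrt{2\ell}+o(1)$ and $\varphi(z)\sim(t/m)\sqrt{2\ell}$. Now (a) and (b) follow by dominated convergence. For (c), use $\Prob(\mathcal A_m\mid\MC,X_\ca)\leq\Prob(\mathcal A_m)(1-\Gamma/m)^{1-m}$ and the fact that $\Gamma$ is tight given~$\MC$.
\end{proof}

So a Condorcet winner has $X_\ca\approx2\sqrt\ell$, while the largest of $m$ independent standard normal variables is only about $\sqrt{2\ell}$. The quotient of these two numbers is our threshold.

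\subsection*{Condorcet efficiency of scoring rules}

\begin{theorem}\label{thm:threshold}
For large electorates, uniformly over all scoring vectors $s$, and with $\rho=\rho(s)$,
$$
\Eff_{m,n}(s)=\Phi\left((2\rho-\sqrt2)\sqrt{\frac{\log m}{1-\rho^2}}\,\right)+o(1).
$$
For $\rho=1$ the main term is read as $1$. The same formula holds for the runoff version of the rule. If $\rho(s)\to\rho_0<1/\sqrt2$, then the rule without runoff has
$$
\Eff_{m,n}(s)=m^{-(1-\sqrt2\rho_0)^2/(1-\rho_0^2)+o(1)}.
$$
\end{theorem}

\begin{proof}
The variables $U_\cc=\rho X_\cc+\sqrt{1-\rho^2}\,W_\cc$ are independent and standard normal, and \eqref{eq:eta} gives $|S_\cc-U_\cc|\leq\eta$. The two largest $U_\cb$ with $\cb\neq\ca$ are $\sqrt{2\ell}+o(1)$ in probability. By Lemma~\ref{lem:gamma}(c) this stays true given $\MC$. By Lemma~\ref{lem:gamma}(b), given $\MC$ we have
$$
U_\ca=2\rho\sqrt\ell+\sqrt{1-\rho^2}\,W_\ca+o(1)
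$$
in probability, and $W_\ca$ is still standard normal. A Condorcet winner is elected if it has the highest score, or, with a runoff, one of the two highest. Hence there are $\delta_m\to0$, independent of $s$, such that both efficiencies lie, up to $o(1)$, between the two numbers
$$
\Prob\big((2\rho-\sqrt2)\sqrt\ell+\sqrt{1-\rho^2}\,W_\ca>\pm\delta_m\big).
$$
These differ by $O(\delta_m)$ if $\rho\leq0.9$. Both tend to $1$ if $\rho>0.9$. This proves the first formula.

For the second, put $w=(\sqrt2-2\rho_0)/\sqrt{1-\rho_0^2}$. We must show that the efficiency is $m^{-w^2/2+o(1)}$. Given $\MC$, with probability at least $1/2$ we have \eqref{eq:eta}, $X_\ca\geq2\sqrt\ell-1$ and $\max_{\cb\neq\ca}U_\cb\leq\sqrt{2\ell}+1$. All of this is independent of $W_\ca$. Then $\ca$ wins if $\sqrt{1-\rho^2}\,W_\ca>(\sqrt2-2\rho)\sqrt\ell+3$, which gives the lower bound.

Now fix a small $\delta>0$. The event $\max_{\cb\neq\ca}U_\cb<(\sqrt2-\delta)\sqrt\ell$ has negligible probability. By \eqref{eq:givenX}, so has $\MC\cap\{X_\ca<(2-\delta)\sqrt\ell\}$. Outside negligible events, if $\ca$ is an elected Condorcet winner, then $(X_\ca,W_\ca)/\sqrt\ell$ lies in
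$$
\big\{(x,y):\ x\geq2-\delta,\ \ \rho x+\sqrt{1-\rho^2}\,y\geq\sqrt2-2\delta\big\}.
$$
For $\delta=0$ and $\rho=\rho_0$, the point of this set nearest to the origin is its vertex $(2,w)$. We have $\Prob(X_\ca^2+W_\ca^2\geq y\ell)=m^{-y/2}$ for $y>0$. Dividing by $\Prob(\MC)=m^{-2+o(1)}$ and letting $\delta\to0$ gives the upper bound.
\end{proof}

For example, let every voter approve of a fixed fraction $\alpha$ of the candidates. By \eqref{eq:approval} the efficiency tends to $1$ if $|\alpha-\frac12|<1/\sqrt{12}$, that is, for
$$
0.2113\ldots<\alpha<0.7886\ldots,
$$
and it tends to $0$ if $|\alpha-\frac12|>1/\sqrt{12}$. At the two endpoints the limit is $1/2$.

\subsection*{Condorcet efficiency of the Borda rule}

Here we can also give the rate of convergence.

\begin{theorem}\label{thm:rate}
For large electorates,
$$
1-\Eff_{m,n}(\text{\rm Borda})\sim\frac{3\sqrt{2\pi\log m}}{m}.
$$
\end{theorem}

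\begin{proof}
By \eqref{eq:eta} it suffices to prove this formula for the conditional probability that some opponent has $X_\cb>X_\ca+\theta$, for both $\theta=2\eta$ and $\theta=-2\eta$. Condition on $\MC$ and on $\Gamma=t$. Then $X_\ca=x=\sqrt2z$ with $\tail(z)=t/m$. The opponents are independent, and each has $X_\cb>x+\theta$ with probability
$$
q=\frac{\Prob(X_\cb>x+\theta,\ Z_{\ca\cb}>X_\cb-x)}{1-t/m}.
$$
By Lemma~\ref{lem:gamma}(b), the values of $t$ outside $[m^{-3},20\ell]$ contribute $O(m^{-5})$. Inside this interval $z$ is of order $\sqrt\ell$. Hence $\tail(x+\theta)\sim\tail(x)\sim\sqrt\pi\,z\,\tail(z)^2$. Moreover, given $X_\cb>x+\theta$, the difference $X_\cb-x$ tends to $0$ in probability. It follows that $q\sim\frac12\sqrt\pi\,z\,t^2/m^2$, uniformly on the interval.

So $1-(1-q)^{m-1}$ is at most $Ct^2\sqrt\ell/m$. For fixed $t$ it is asymptotic to $\frac12t^2\sqrt{2\pi\ell}/m$. The theorem follows by dominated convergence, as $\int_0^\infty t^3e^{-t}\,dt=6$.
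\end{proof}

With five candidates, the limiting IAC efficiencies of the Borda rule and of its runoff version are about $0.8544$ and $0.9912$ \cite{bi}. Both sequences tend to $1$, so both violate \cite[Conjecture~2]{bi}.

\subsection*{Plurality voting and Plurality Runoff}

The remaining two examples of \cite{schuermann} behave as follows.

\begin{theorem}\label{thm:plurality}
For large electorates, the Condorcet efficiency of plurality voting is $(1+o(1))/m$, and that of Plurality Runoff is $(2+o(1))/m$. Uniformly over all scoring vectors, the winner of the first round loses the runoff with probability $1/2+o(1)$.
\end{theorem}

\begin{proof}
For plurality voting $\rho^2=3/(m+1)$. By \eqref{eq:scores}, outside a negligible event we have $|S_\cc-W_\cc|\leq2\eta$ for all $\cc$. Let $k\in\{1,2\}$, and consider the event that fewer than $k$ opponents have $W_\cb>W_\ca+\theta$. It is independent of $\MC$, and for $\theta=0$ its probability is $k/m$. A shift by $\theta=\pm4\eta$ changes the density of $W_\ca$ on $[-\ell,\ell]$ by a factor $1+O(\eta\ell)$, and the mass outside is negligible. So, given $\MC$, candidate $\ca$ is among the first $k$ with probability $(k+o(1))/m$.

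For a general scoring vector put $r=\rho\sqrt{(m+1)/m}$. The covariance of $M_{\cb\cc}$ with $S_\ce$ is $r$ for $\ce=\cb$, it is $-r$ for $\ce=\cc$, and it is $0$ otherwise. The score differences are distributed as differences of independent standard normal variables. Therefore $M_{\cb\cc}-r(S_\cb-S_\cc)$ is independent of all score differences. Its variance is $3-2r^2\geq1/3$. The first round winner thus wins the runoff with probability $\E\,\Phi\big(r\Delta/\sqrt{3-2r^2}\big)$, where $\Delta$ is the gap between the two largest of $m$ independent standard normal variables. This gap tends to $0$ in probability.
\end{proof}

\subsection*{Instant runoff and Coombs' rule}

These rules look at different linear forms depending on the outcome of earlier rounds. We show that, whatever these outcomes are, the forms say little about $X_\ca$ until few candidates are left. By then the Condorcet winner has most likely been eliminated.

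\begin{theorem}\label{thm:irv}
For large electorates, instant runoff and Coombs' rule have Condorcet efficiency $O\big((\log m)^{9/2}/m\big)$.
\end{theorem}

\begin{proof}
Let $j=\lceil\ell^2\rceil$, and let $\mathcal E$ be the event that $\ca$ is among the last $j$ candidates. By symmetry $\Prob(\mathcal E)=j/m$. Split $\mathcal E$ into events $\mathcal E_\omega$ according to the sequence $\omega$ of the first $m-j$ eliminated candidates. Let $V_\omega$ be the space spanned by the forms that are compared along $\omega$. Then $\mathcal E_\omega$ depends only on the restriction of $G$ to $V_\omega$. Let $e_\omega$ be the orthogonal projection of $e_\ca$ to $V_\omega$. We claim that
\begin{equation}\label{eq:projection}
\|e_\omega\|^2\leq6/j.
\end{equation}

Consider instant runoff, and let $T\ni\ca$ be the set of $j$ candidates left by~$\omega$. Reveal the positions of all candidates outside $T$, the first member of $T$, and its position $y$. This determines every function in $V_\omega$. So $\|e_\omega\|$ is at most the norm of the conditional mean of $e_\ca$ given these data. With probability $1/j$ the first member is $\ca$, and we use $|e_\ca|\leq\sqrt3$. Otherwise $x_\ca$ is uniform on $(y,1)$, and the conditional mean is $-\sqrt3\,y$. Thus $\|e_\omega\|^2\leq3/j+3\,\E y^2\leq6/j$. For Coombs' rule, replace every position $x_\cc$ by $1-x_\cc$ in this argument.

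For $u>0$ define
$$
\Lambda_u=\sum_\omega\mathbf 1_{\mathcal E_\omega}\exp\big(uG(e_\omega)-\tfrac12u^2\|e_\omega\|^2\big).
$$
Since $X_\ca-G(e_\omega)$ is independent of the restriction of $G$ to $V_\omega$, we have
$$
\E\Lambda_u=\E\big[\mathbf 1_{\mathcal E}\,e^{uX_\ca-u^2/2}\big]\leq1.
$$
By \eqref{eq:projection}, $\Lambda_u^p\leq e^{3p^2u^2/j}\Lambda_{pu}$ for $p>1$. H\"older's inequality now gives
$$
\Prob(\mathcal E,\ X_\ca\geq u)\leq e^{-u^2/2}\,\E\Lambda_u\leq e^{-u^2/2}\,(j/m)^{1-1/p}\,e^{3pu^2/j}.
$$
Take $p=\ell$, and choose $u$ with $m\tail(u/\sqrt2)=20\ell$. Then $u^2\leq4\ell$ and $e^{-u^2/2}=O(\ell^3/m^2)$. So the right side is $O(\ell^5/m^3)$. By \eqref{eq:givenX} we also have $\Prob(\MC,\ X_\ca<u)\leq m^{-10}$. Hence $\Prob(\mathcal E\cap\MC)=O(\ell^5/m^3)$, and we divide by $\Prob(\MC)$.
\end{proof}

\section{Elections with any number of voters}
\label{sec:anyn}

When $n$ is not much larger than $\ell$, the ranks given to a Condorcet winner are far from uniform. Their distribution turns out to be explicit. For $t\geq0$ and $x\in[0,1]$ put
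$$
\psi_t(x)=(1-x)e^{-t}+xe^t,\qquad d\mu_t=\frac{dx}{\psi_t(x)^2},\qquad h(t)=t\coth t-1.
$$
Each $\mu_t$ is a probability measure, and $h$ increases from $h(0)=0$ to $\infty$.

Fix a non-increasing function $f\colon[0,1]\to[0,1]$ that is not constant on $(0,1)$. The \emph{scoring rule of shape $f$} uses $s_r=f\big(\frac{r-1}{m-1}\big)$. Let $\rho_f$ be the correlation of $f(x)$ and $1-x$ for uniform $x$, and let
$$
I_f(y)=\sup_{\theta\in\R}\Big(\theta y-\log\int_0^1e^{\theta f(x)}\,dx\Big)
$$
be the Cram\'er rate function. Define $R_f(0)=2\rho_f^2$ and
$$
R_f(\kappa)=\frac1\kappa\,I_f\Big(\int f\,d\mu_t\Big)\qquad\text{for }\kappa=h(t)>0.
$$

\begin{theorem}\label{thm:phase}
Assume IC or IAC. Consider the scoring rule of shape $f$ along a sequence of pairs $(m,n)$ with $m\to\infty$ and $(\log m)/n\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Let $\kappa<\infty$. The Condorcet efficiency tends to $1$ if $R_f(\kappa)>1$, and to $0$ if $R_f(\kappa)<1$.
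\item[(b)] Let $\kappa=\infty$, and suppose that $c_1x\leq f(0)-f(x)\leq c_2x$ on $[0,1]$ with constants $c_1,c_2>0$. Then the Condorcet efficiency tends to $1$.
\end{enumerate}
\end{theorem}

For example, approving half of the candidates has $R_f(0)=3/2$, but $R_f(\kappa)<(\log2)/\kappa$ for $\kappa>0$. So this rule crosses the threshold when the electorate shrinks. The Borda rule never does.

\begin{theorem}\label{thm:borda}
Under both IC and IAC,
$$
\lim_{m\to\infty}\ \inf_{n\geq1}\ \Eff_{m,n}(\text{\rm Borda})=1.
$$
\end{theorem}

It suffices to prove Theorem~\ref{thm:phase} under IC and for finite $n$. Indeed, for $n\leq d^{1/3}$ the IAC case then follows from \eqref{eq:coupling} and Lemma~\ref{lem:lower} below. Along a subsequence of large electorates we have $\kappa=0$ and $\rho(s)\to\rho_f$, so Theorem~\ref{thm:threshold} applies. From now on we assume IC and $n<\infty$.

\subsection*{Weighted integration}

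Let $x_{i\cc}$ be the position of candidate $\cc$ for voter $i$. These positions are independent and uniform. Write $x_i=x_{i\ca}$ and $k=\lceil n/2\rceil$. Given $x=(x_1,\ldots,x_n)$, the number $N$ of voters who prefer a fixed opponent to $\ca$ is a sum of independent Bernoulli variables with parameters $x_i$. Put $L=L(x)=\Prob(N\geq k\mid x)$. As in \cite{may-1971} and \cite{sauermann}, the opponents are independent given $x$, and so
$$
\Prob(\MC\mid x)=(1-L)^{m-1}.
$$
They remain independent given $x$ and $\MC$. If an event about the positions of one opponent has probability $q$, then its probability $q'$ given $x$ and $\MC$ satisfies
\begin{equation}\label{eq:opponent}
q-L\leq q'\leq q/(1-L).
\end{equation}
Let
$$
\Psi_t=\prod_{i=1}^n\psi_t(x_i)=\E\big[e^{t(2N-n)}\mid x\big].
$$
This product plays two roles. It is an upper bound for $L$, and Lebesgue measure on the cube equals $\Psi_t^2\,d\mu_t^{\otimes n}$.

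The substitution $p=p_t(x)=xe^t/\psi_t(x)$ translates $\log\frac x{1-x}$ by $2t$. Such translations, with a closely related Jacobian identity, are also used by Kim and Shin \cite{ks-2026}. We have $dp=d\mu_t$ and $1/\psi_t(x)=\psi_t(1-p)$. Direct integration gives
\begin{equation}\label{eq:integrals}
\begin{gathered}
-\int\log\psi_t\,d\mu_t=\int_0^1\log\psi_t\,dx=h(t),\\
\int(1-2x)\,d\mu_t=h'(t),\qquad \int_0^1\frac{dx}{\psi_t}=\frac t{\sinh t}.
\end{gathered}
\end{equation}
The first line shows that $h$ is convex. Also $h(t)\sim t^2/3$ as $t\to0$. With $a_i=t^2/(\pi i)^2$ we have $(\sinh t)/t=\prod_{i\geq1}(1+a_i)$ and $h(t)=\sum_{i\geq1}2a_i/(1+a_i)$. Since $\log(1+a)\geq a/(1+a)$, this yields
\begin{equation}\label{eq:sinh}
t/\sinh t\leq e^{-h(t)/2}.
\end{equation}

\begin{lemma}\label{lem:lower}
Uniformly in $n\geq1$ we have $\Prob(\MC)\geq m^{-2-o(1)}$, and $\Prob(L>20\ell/m\mid\MC)\leq m^{-7}$ for large $m$.
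\end{lemma}

\begin{proof}
We have $|\log\psi_t|\leq t$ and $0\leq t+\log\psi_t(x)\leq-\log(1-p)$. So the variance of $\log\psi_t$ under $\mu_t$ is at most $\min(t^2,2)\leq Ch(t)$. Choose $t$ with $nh(t)=\ell+\ell^{2/3}$. Under $\mu_t^{\otimes n}$, the variable $\log\Psi_t$ has mean $-\ell-\ell^{2/3}$ and variance $O(\ell)$. Hence the set where $e^{-2\ell^{2/3}}/m\leq\Psi_t\leq1/m$ has $\mu_t^{\otimes n}$-measure at least $1/2$. Its Lebesgue measure is then at least $m^{-2-o(1)}$. On this set $L\leq1/m$, so $\Prob(\MC\mid x)\geq1/e$. The second claim follows from the first and from $(1-20\ell/m)^{m-1}\leq m^{-10}$.
\end{proof}

\subsection*{At least logarithmically many voters}

The next result says that the positions of a Condorcet winner look like a sample from $\mu_\tau$, where $nh(\tau)=\ell$.

\begin{proposition}\label{prop:positions}
Fix $\varepsilon,\delta>0$ and a measurable $f\colon[0,1]\to[0,1]$. Let $nh(\tau)=\ell$. Then, uniformly in $n\geq\varepsilon\ell$,
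$$
\Prob\Big(\Big|\sum_if(x_i)-n\int f\,d\mu_\tau\Big|>\delta\sqrt{n\ell}\ \Big|\ \MC\Big)\longrightarrow0.
$$
\end{proposition}

\begin{proof}
Constants may depend on $\varepsilon$ and $\delta$. Define $t_1$ by $nh(t_1)=8\ell$. Then $t_1$ is bounded, and hence $n\tau^2\leq nt_1^2\leq C\ell$. We first show that $\MC$ forces $\Psi_t$ to be small for one of a few values of $t$. We have
$$
\partial_t\log\Psi_t=2\sum_ip_t(x_i)-n,\qquad 0\leq\partial_t^2\log\Psi_t\leq n .
$$
Let $t_*\in\R$ solve $\sum_ip_{t_*}(x_i)=k$, where $p_t$ is defined by the same formula for $t<0$. If $t_*>t_1$, then $\partial_t\log\Psi_t\leq1$ on $[0,t_1]$, so $\Psi_{t_1}\leq e^{t_1}$. Apply Markov's inequality to $1/\Psi_{t_1}$. By \eqref{eq:integrals} and \eqref{eq:sinh} we get
$$
\Prob(t_*>t_1)\leq e^{t_1}e^{-nh(t_1)/2}=O(m^{-4}).
$$
By Lemma~\ref{lem:lower} we may thus assume $t_*\leq t_1$ and $L\leq20\ell/m$.

Let $N_*$ be a sum of independent Bernoulli variables with parameters $p_{t_*}(x_i)$. If the mean of such a sum is an integer, then it is also a median \cite{js-1968}. So $\Prob(N_*\geq k)\geq1/2$. If $t_*\leq0$ this would give $L\geq1/2$, hence $t_*>0$. By Chebyshev's inequality $\Prob(k\leq N_*\leq k+\sqrt n)\geq1/4$. Therefore
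$$
L=\Psi_{t_*}\,\E\big[e^{-t_*(2N_*-n)};\,N_*\geq k\big]\geq\tfrac14\Psi_{t_*}e^{-t_1(1+2\sqrt n)}.
$$
Round $t_*$ down to a multiple $t$ of $1/\sqrt n$. This changes $\log\Psi$ by at most $2$. We obtain
\begin{equation}\label{eq:small}
\Psi_t\leq e^{C\sqrt\ell}/m
\end{equation}
for one of $O(\sqrt\ell)$ fixed values $t\in[0,t_1]$.

Let $\mathcal B$ be the event in the proposition. By Lemma~\ref{lem:lower} it remains to show, for each such $t$, that \eqref{eq:small} and $\mathcal B$ hold together with probability at most $m^{-2-c}$. Fix a small $\delta'>0$. We have $\Prob(\Psi_t\leq m^{-1-\delta'})\leq m^{-2-2\delta'}$, since Lebesgue measure is $\Psi_t^2\,d\mu_t^{\otimes n}$. For the same reason, the rest of the event has probability at most
\begin{equation}\label{eq:rest}
m^{-2+o(1)}\,\mu_t^{\otimes n}\big(\mathcal B\cap\{|\log\Psi_t+\ell|\leq\delta'\ell\}\big).
\end{equation}
We distinguish two cases.

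Suppose $|nh(t)-\ell|\geq2\delta'\ell$. On the set in \eqref{eq:rest}, the sum $\log\Psi_t$ then differs from its mean $-nh(t)$ by at least $\delta'\ell$. Its terms are bounded by $t_1$ in absolute value. Hoeffding's inequality bounds the measure by $2\exp(-\delta'^2\ell^2/(2nt_1^2))\leq m^{-c}$.

Otherwise $|t-\tau|\leq2\delta'\tau$, because $h(t)/t$ is increasing. From $\partial_t\psi_t^{-2}=2(1-2p_t)\psi_t^{-2}$ we get $|\partial_t\int f\,d\mu_t|\leq1$. So $n\int f\,d\mu_t$ and $n\int f\,d\mu_\tau$ differ by at most $2\delta'n\tau$. This is at most $\frac\delta2\sqrt{n\ell}$ if $\delta'$ is small enough. Hoeffding's inequality now gives $\mu_t^{\otimes n}(\mathcal B)\leq2m^{-\delta^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(a)]
Fix a small $\delta>0$. Put $D=\delta\sqrt{n\ell}$ and $A=n\int f\,d\mu_\tau$, where $nh(\tau)=\ell$. Let $y_{i\cc}$ be the fraction of the other candidates that voter $i$ ranks above $\cc$. The score of $\cc$ is $\sum_if(y_{i\cc})$. We first compare it with $F_\cc=\sum_if(x_{i\cc})$.

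For fixed $\cc$, the differences $\Delta_i=f(y_{i\cc})-f(x_{i\cc})$ are independent and bounded. Their mean $\bar\Delta$ does not depend on $\cc$. Also $\E\Delta_i^2\to0$, as $f$ is continuous almost everywhere. Thus $\log\E e^{\theta(\Delta_i-\bar\Delta)}=o(\theta^2)$, uniformly for bounded $\theta$. Taking $\theta=\pm(5/\delta)\sqrt{\ell/n}$ gives
$$
\Prob\Big(\Big|\sum_i\Delta_i-n\bar\Delta\Big|>D\Big)\leq m^{-5+o(1)}.
$$
Now use Lemma~\ref{lem:lower} and Proposition~\ref{prop:positions}. Given $\MC$, with probability tending to $1$, every score is within $D$ of $F_\cc+n\bar\Delta$, and we have $|F_\ca-A|\leq D$ and $L\leq20\ell/m$.

Let $q(y)=\Prob(F_\cb\geq y)$. We claim that for $|u|\leq4$,
\begin{equation}\label{eq:tail}
\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \Big|\frac{\log q(A+uD)}\ell+R_f(\kappa)\Big|=0.
\end{equation}
If $\kappa=h(t)>0$, then $A/n\to\int f\,d\mu_t$. The density of $\mu_t$ is positive and strictly decreasing. So this limit lies strictly between the mean and the essential supremum of $f$, where $I_f$ is continuous. Hence \eqref{eq:tail} follows from Cram\'er's theorem \cite[Section~2.2]{dz}, which says that $-\frac1n\log q(ny)\to I_f(y)$ for $y$ in that range.

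If $\kappa=0$, then $\tau\sim\sqrt{3\ell/n}$ and $\psi_\tau^{-2}=1+2\tau(1-2x)+O(\tau^2)$. With $\sigma$ the standard deviation of $f$, this gives
$$
A=n\int_0^1f\,dx+(2\rho_f+o(1))\,\sigma\sqrt{n\ell}.
$$
The moderate deviation theorem \cite[Section~3.7]{dz} says that $q(n\int_0^1f\,dx+y\sigma\sqrt{n\ell})=m^{-y^2/2+o(1)}$ for fixed $y>0$. Again \eqref{eq:tail} follows.

If $R_f(\kappa)>1$, choose $\delta$ so that $q(A-3D)\leq m^{-1-c}$. By \eqref{eq:opponent}, with conditional probability tending to $1$ all opponents have $F_\cb<A-3D$. Then $\ca$ has strictly the highest score. If $R_f(\kappa)<1$, choose $\delta$ so that $q(A+4D)\geq m^{-1+c}$. By \eqref{eq:opponent} and the independence of the opponents, with conditional probability tending to $1$ some opponent has $F_\cb\geq A+4D$. This opponent has a strictly higher score than $\ca$.
\end{proof}

\subsection*{Few voters}

For $n=o(\ell)$ the exceptional events need not have polynomially small conditional probability. We can then no longer afford to lose factors $m^{o(1)}$. Instead of estimating $\Prob(\MC)$, we compare it directly with $\Prob(\MC\mid x_1)$.

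\begin{proposition}\label{prop:few}
If $3\leq n=o(\ell)$, then $\E[x_1\mid\MC]\leq m^{-1.3/n}$ for large $m$.
\end{proposition}

\begin{proof}
Put $j=k-1\geq1$, $x_0=(20\ell/m)^{1/k}$ and $t_0=x_0^j$. Note that $x_0\to0$. Let $N'$ be the contribution of voters $2,\ldots,n$ to $N$. Probabilities and means involving $N'$ are taken with $x_2,\ldots,x_n$ fixed. Put $K=\Prob(N'\geq j)$.

The distribution of $N'$ is log-concave by Newton's inequalities, and hence so is its tail. That is, the ratios $\Prob(N'\geq i+1)/\Prob(N'\geq i)$ do not increase with $i$. The first $j$ of them have product $K$. So if $K\leq t_0$, all ratios with $i\geq j$ are at most $x_0$. From $L=x_1K+(1-x_1)\Prob(N'\geq j+1)$ we get
\begin{equation}\label{eq:LK}
L\geq x_1K\ \text{ always},\qquad L\leq(x_1+x_0)K\ \text{ if }K\leq t_0.
\end{equation}
Now regard $K$ as a random variable, with distribution function $F$. Let $\gamma=1.9$. We claim that
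\begin{equation}\label{eq:scaling}
F(t)\leq(t/t')^\gamma F(t')\qquad\text{for }0<t\leq t'\leq t_0.
\end{equation}

Use the coordinates $\log\frac{x_i}{1-x_i}$ for $2\leq i\leq n$. In them the uniform distribution has the log-concave density $w=\prod_{i\geq2}x_i(1-x_i)$. Restrict to a line in direction $(1,\ldots,1)$, with parameter $z$. Along it $K$ increases from $0$ to $1$, and
\begin{align*}
(\log K)'&=\E[N'\mid N'\geq j]-\E N'\geq1-K,\\
(\log w)'&=n-1-2\,\E N'\geq2(j-\E N').
\end{align*}
Where $K\leq t_0$, the bound on the ratios gives $\E[N'\mid N'\geq j]\leq j+x_0/(1-x_0)$. Hence $(\log w)'\geq\gamma(\log K)'$ there. Let $z_1\leq z_2$ be the points with $K=t$ and $K=t'$. Then $w(z_1)/w(z_2)\leq(t/t')^\gamma$. By log-concavity also $w(z_1-u)/w(z_2-u)\leq(t/t')^\gamma$ for all $u\geq0$. Integrating over $u$, and then over all lines, proves \eqref{eq:scaling}.

Next put
$$
\Lambda(y)=\E\big[e^{-yK};\,K\leq t_0\big]=\int_0^\infty e^{-u}F\big(\min(u/y,t_0)\big)\,du,
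$$
and let $y_0=3mx_0$, so that $y_0t_0=60\ell$. Restricting to $x_1\leq x_0$ and $K\leq t_0$ in \eqref{eq:LK} gives
$$
\Prob(\MC)\geq x_0\,\E\big[(1-2x_0K)^{m-1};\,K\leq t_0\big]\geq x_0\Lambda(y_0).
$$
Suppose $x_1\geq4x_0$, and put $y=(m-1)x_1\geq y_0$. Apply \eqref{eq:scaling} to the part $u\leq y_0t_0$ of the integral. Together with \eqref{eq:LK} this gives
$$
\Prob(\MC\mid x_1)\leq\Lambda(y)+m^{-60}\leq(4x_0/x_1)^\gamma\Lambda(y_0)+2m^{-60}.
$$
The unknown quantity $\Lambda(y_0)$ cancels in the quotient:
$$
\E[x_1\mid\MC]\leq4x_0+\frac1{x_0}\int_0^1x\Big(\frac{4x_0}x\Big)^\gamma dx+\frac{2m^{-60}}{\Prob(\MC)}\leq Cx_0^{0.9}+m^{-50}.
$$
Finally $k\leq2n/3$, so $x_0^{0.9}\leq(20\ell/m)^{1.35/n}$. This is $o(m^{-1.3/n})$ because $n=o(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(b)]
For $n\leq2$ a Condorcet winner is ranked first by every voter and is elected. So let $n\geq3$. Put $A=nm^{-1.15/n}$ and $Q=c_2/c_1$. By Proposition~\ref{prop:few} and Markov's inequality,
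$$
\Prob\Big(\sum_ix_{i\ca}>A\ \Big|\ \MC\Big)\leq m^{-0.15/n}\longrightarrow0.
$$
For an opponent $\cb$, the volume of a simplex gives
$$
\Prob\Big(\sum_ix_{i\cb}\leq4QA\Big)\leq\frac{(4QA)^n}{n!}\leq(4eQ)^nm^{-1.15}=o(1/m).
$$
Use \eqref{eq:opponent} and Lemma~\ref{lem:lower}. Given $\MC$, with probability tending to $1$ we have $\sum_ix_{i\ca}\leq A$ and $\sum_ix_{i\cb}>4QA$ for all $\cb\neq\ca$.

Given only the positions of $\cc$, the number $(m-1)\sum_iy_{i\cc}$ is a sum of independent Bernoulli variables with total mean $(m-1)\sum_ix_{i\cc}$. Moreover $(m-1)A\geq m^{0.6}$. By Chernoff's bound, outside a negligible event the above inequalities imply $\sum_iy_{i\ca}<2A$ and $\sum_iy_{i\cb}>2QA$ for all $\cb\neq\ca$. Then the score of $\ca$ exceeds $nf(0)-2c_2A$, and all other scores are below this number.
\end{proof}

\subsection*{The Borda rule}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
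The Borda rule has shape $f(x)=1-x$. Every sequence of pairs $(m,n)$ has a subsequence on which $\ell/n$ converges in $[0,\infty]$. Theorem~\ref{thm:phase}(b) applies to $f$, and $R_f(0)=2$. So it only remains to show $R_f(\kappa)>1$ for $\kappa=h(t)$ with $t>0$.

Put $v=h'(t)\in(0,1)$. Passing from $f$ to $2f-1=1-2x$ and using \eqref{eq:integrals}, we have
$$
\kappa R_f(\kappa)=\sup_\theta\Big(\theta v-\log\frac{\sinh\theta}\theta\Big).
$$
For $\theta>0$, the inequality $\sinh\theta\geq\theta$ gives $\coth\theta\leq\sqrt{1+\theta^2}/\theta$. Subtracting $1/\theta$ and integrating yields
$$
\log\frac{\sinh\theta}\theta\leq\sqrt{1+\theta^2}-1-\log\frac{1+\sqrt{1+\theta^2}}2.
$$
With $\theta=2v/(1-v^2)$ we obtain $\kappa R_f(\kappa)\geq-\log(1-v^2)$. On the other hand $v=\coth t-t/\sinh^2t$, and so by \eqref{eq:sinh}
$$
1-v^2=\frac{t^2-h(t)^2}{\sinh^2t}<\Big(\frac t{\sinh t}\Big)^2\leq e^{-\kappa}.
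$$
Hence $\kappa R_f(\kappa)>\kappa$.
\end{proof}

\section{Conclusions}

Exact computations with few candidates show all the classical rules becoming less efficient together. With many candidates, under IAC as well as IC, the rules separate. The Borda rule finds an existing Condorcet winner with probability tending to $1$, for any number of voters. For large electorates, so does every scoring rule whose correlation with Borda has a limit above $1/\sqrt2$. Plurality voting is then asymptotically no better than drawing lots, and the runoff rules built on it gain at most logarithmic factors.

Our results are asymptotic, and the bound in Lemma~\ref{lem:transfer} is of no numerical use for small $m$. The limiting efficiency of the Borda rule attains its minimum at some finite number of candidates, which we have not located. We also leave open whether the other sequences in the conjecture of Bruns and Ichim are monotone, what happens in Theorem~\ref{thm:phase} when $R_f(\kappa)=1$, and what the exact order of the efficiency of instant runoff is.

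\end{document}
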